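\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Standing assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\RR{{\mathbb R}}
\def\cX{{\mathcal X}}
\def\cH{{\mathcal H}}
\def\cC{{\mathcal C}}
\def\cB{{\mathcal B}}
\def\cK{{\mathcal K}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\title{Neural IDA-PBC under approximate matching: explicit tolerances, and a modified law that needs no bound on the mismatch Jacobian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural Interconnection and Damping Assignment Passivity-Based Control (Neural IDA-PBC) solves the matching equation only up to a mismatch. Sanchez-Escalonilla Plaza, Zoboli and Jayawardhana showed that the closed loop has an asymptotically stable equilibrium if the mismatch and its Jacobian lie below an unspecified, network-dependent threshold. We strengthen this theorem in its own setting: damping at least $r$ and a $\lambda$-strongly convex energy on a sublevel set, with strict dissipation outside it. For the unchanged controller we give an explicit condition, which is optimal in terms of the constants involved unless the energy level is too small. Our main result removes the Jacobian bound. We redefine the controller inside one sublevel set, without retraining, and obtain a locally Lipschitz, exponentially stabilizing feedback whenever the supremum of the mismatch is below an explicit tolerance. The tolerance depends only on the $C^1$ plant, on $r$ and $\lambda$, and on the energy level. An assignable target is stabilized exactly; for other targets, half the tolerance yields a nearby equilibrium. For constant input directions and an assignable target, the tolerance is worst-case optimal among all controllers. If moreover the unactuated drift has an $M$-Lipschitz Jacobian, it equals $(r\lambda)^2/(2M)$ at large enough energy levels, and convexity can be weakened to a Polyak--{\L}ojasiewicz-type condition at the price of one switch.
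\end{abstract}

\noindent\textbf{Key words:} Port-Hamiltonian systems; IDA-PBC; neural networks; approximate matching; set invariance.

\section{Introduction}

IDA-PBC stabilizes a plant by making its closed loop a port-Hamiltonian system with a prescribed energy minimum \cite{ortega}. Its main obstacle is the matching equation, a partial differential equation that can rarely be solved in closed form. Neural IDA-PBC \cite{sanchez} trains neural networks to solve it approximately. One must then decide how large a mismatch can be tolerated, and in which norm.

The closest answer is due to Sanchez-Escalonilla Plaza, Zoboli and Jayawardhana \cite[Theorem~2]{source}. Using a total stability lemma of Astolfi and Praly \cite{astolfi}, they obtain an asymptotically stable equilibrium near the target when the mismatch and its Jacobian are both small enough. This leaves two difficulties. First, the threshold is not explicit and depends on the trained networks. Since the networks also determine the mismatch, it gives no accuracy to aim for during training. Second, the feasibility assumption of \cite{source} only provides a small mismatch, and says nothing about its Jacobian.

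Related results do not resolve these difficulties. Becherif and Mendes \cite{becherif} treat perturbations dominated by the energy gradient. Kamboj, Dey and Srivastava \cite{kamboj} assume uniform error bounds for a learned energy-shaping controller and conclude practical stability. Brook, Wynn and Fasel \cite{brook} extend approximate matching to periodic orbits and check stability after training. In neural optimal control, accurate networks are known to be capable of failing near the equilibrium \cite{nakamura1}. A common remedy is to build a stabilizing linear feedback into the architecture \cite{nakamura2,pauli}. This presupposes a stabilizable linearization, and by itself guarantees only local stability.

This paper works under the structural and dissipation hypotheses of \cite{source}, collected in Standing assumption~\ref{as:main}, and makes three contributions.
\begin{enumerate}[i)]
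\item For the unchanged controller, Theorem~\ref{thm:explicit} replaces the unspecified threshold by an explicit, dimension-free inequality. Unless the energy level is too small, the inequality cannot be weakened (Proposition~\ref{prop:sharp1}). For this controller a small mismatch alone is insufficient, even on a linear plant (Proposition~\ref{prop:osc}).
\item Theorem~\ref{thm:main}, our main result, removes the Jacobian hypothesis by modifying the controller inside one sublevel set. Its tolerance $\delta^\star$ involves no Lipschitz constant or upper derivative bound of the networks. A mismatch below $\delta^\star$ suffices for an assignable target, and one below $\delta^\star/2$ suffices in general. For constant input directions and an assignable target, no controller can guarantee a larger tolerance from the same data (Proposition~\ref{prop:sharp2}).
\item In that last case, if the unactuated drift also has a Lipschitz Jacobian, the same tolerance holds for nonconvex energies with quadratic growth and a Polyak--{\L}ojasiewicz inequality. The controller then switches at most once (Theorem~\ref{thm:nonconvex}).
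\end{enumerate}

Several tools are borrowed. Theorem~\ref{thm:explicit} uses the shifted Hamiltonian of \cite{jayawardhana}, and adapts to a state-dependent mismatch the computation that Monshizadeh et al.\ \cite{monshizadeh} carry out for constant inputs. Scaling a boundary control towards the interior, with the gauge as Lyapunov function, is a classical idea for linear systems \cite{gutman,blanchini}. So is taking convex hulls of invariant sets \cite{hu}. Testing decrease only where the input has no effect is Artstein's condition \cite{artstein}. What we add is the proof that approximate matching supplies the margin these constructions need on a nonlinear plant, uniformly over the networks, together with the optimality examples.

Section~2 fixes the setting and recalls the theorem of \cite{source}. Section~3 proves the results above. Section~4 draws their consequences for the network design, Section~5 evaluates the tolerance on benchmarks, and Section~6 concludes.

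\section{Preliminaries}

\textbf{Notations.} The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, $D$ for the Jacobian, and $\proj_{\cC}$ for the projection onto a closed convex set $\cC$. We write $c_+=\max\{c,0\}$ and $g^\dagger=(g^\top g)^{-1}g^\top$. A \emph{modulus} is a continuous, nondecreasing, subadditive function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. An equilibrium is \emph{exponentially stable on $\cX$} if it is locally exponentially stable and attracts every solution starting in $\cX$.

\subsection{The plant and the learned controller}

We consider the plant
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad x\in\RR^n,\quad u\in\RR^m,\quad m<n,
\end{equation}
where $f,g$ are $C^1$ and $g$ has full column rank. The drift may be port-Hamiltonian, but we do not require it. Define
\[
\Pi:=I-gg^\dagger,\qquad \phi:=\Pi f .
\]
Thus $\Pi(x)$ is the orthogonal projector onto the unactuated directions, and $\phi$ is the \emph{unactuated drift}. A point $x$ is \emph{assignable} if $\phi(x)=0$. Only assignable points can be closed-loop equilibria.

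Let $\cX\subseteq\RR^n$ be open and contain the target $x^\star$. A \emph{design} is a triple $(J_d,R_d,H_d)$ on $\cX$, typically given by neural networks. Here $J_d$ is skew-symmetric, $R_d$ is symmetric, both are locally Lipschitz, and $H_d$ is $C^2$. We write
\[
e:=\nabla H_d,\qquad F:=J_d-R_d,\qquad f_d:=Fe,\qquad \cH_c:=\{x\in\cX:H_d(x)\le c\}.
\]
The Neural IDA-PBC law $u=\beta(x):=g^\dagger(f_d-f)$ gives the closed loop
\begin{equation}\label{eq:cl}
\dot x=f_c(x):=f_d(x)+\xi(x),\qquad \xi:=\Pi(f-f_d).
\end{equation}
We call $\xi$ the \emph{mismatch}. Note that $\Pi f_c=\phi$ and $\beta=g^\dagger(f_c-f)$.

In \cite{source} the mismatch is measured, up to sign, by $\mu:=g^\perp(f-f_d)$, where $g^\perp$ is a full-rank left annihilator of $g$. The two are related by $\xi=N\mu$, where $N$ is the pseudoinverse of $g^\perp$. If the rows of $g^\perp$ are orthonormal, then $\|\xi\|=\|\mu\|$.

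\subsection{Stability under a small mismatch and a small Jacobian}

\begin{assumption}\label{as:main}
There are $\varepsilon,r,\lambda>0$ such that:
\begin{enumerate}[(i)]
\item $H_d(x^\star)=0$ and $e(x^\star)=0$. The set $\cH_c$ is compact for $c=\varepsilon$ and for every value $c$ taken by $H_d$.
\item $R_d\succeq rI$ on $\cH_\varepsilon$.
\item $\cX$ and $H_d$ are convex, and $\nabla^2H_d\succeq\lambda I$ on $\cH_\varepsilon$.
\item $e^\top f_c=-e^\top R_de+e^\top\xi<0$ wherever $H_d\ge\varepsilon$.
\end{enumerate}
\end{assumption}

These are the hypotheses of \cite[Theorem~2]{source}, with the convexity of the domain and the compactness of the sublevel sets made explicit. There $R_d$ and $\nabla^2H_d$ are positive definite, so $r$ and $\lambda$ exist by compactness.

\begin{theorem}[{\cite[Theorem~2]{source}}]\label{thm:source}
Under Standing assumption~\ref{as:main}, with $\mu$ continuously differentiable and bounded, there is $\bar\mu^\star>0$ with the following property. If $\|\mu\|\le\bar\mu^\star$ and $\|D\mu\|\le\bar\mu^\star$ on $\cH_\varepsilon$, then \eqref{eq:cl} has a locally asymptotically stable equilibrium in $\cH_\varepsilon$.
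\end{theorem}

The argument in \cite{source} also yields local exponential stability and attraction from $\cX$. Our improvements therefore concern the hypotheses and the constants. We do not use Theorem~\ref{thm:source} in any proof.

Throughout the paper we write
\[
a:=r\lambda,\qquad \bar\rho:=\sqrt{2\varepsilon/\lambda},\qquad \delta_0:=\max_{\cH_\varepsilon}\|\xi\|,\qquad \cC_\rho:=\cH_{\lambda\rho^2/2}\quad(0<\rho\le\bar\rho).
\]
The shifted Hamiltonian $S(x,y):=H_d(x)-H_d(y)-e(y)^\top(x-y)$ satisfies
\begin{equation}\label{eq:bregman}
\frac\lambda2\|x-y\|^2\le S(x,y)\le\frac1{2\lambda}\|e(x)-e(y)\|^2,\qquad x,y\in\cH_\varepsilon .
\end{equation}
The lower bound is Taylor's formula on the convex set $\cH_\varepsilon$. For the upper bound, write $S(x,y)=(e(x)-e(y))^\top(x-y)-S(y,x)$, apply the lower bound to $S(y,x)$, and use Young's inequality. Taking $y=x^\star$ gives
\begin{equation}\label{eq:PL}
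\lambda^2\|x-x^\star\|^2\le2\lambda H_d(x)\le\|e(x)\|^2,\qquad x\in\cH_\varepsilon .
\end{equation}

\subsection{Gauge functions}

Let $\cC$ be a compact convex set with $C^1$ boundary and outer unit normal $\nu$. Let $\bar x$ be an interior point, and suppose that $\cC$ lies in the closed ball of radius $b$ about $\bar x$. Every $x\ne\bar x$ can be written uniquely as
\begin{equation}\label{eq:polar}
x=\bar x+s\,(y-\bar x),\qquad s>0,\quad y\in\partial\cC .
\end{equation}
The function $s=s(x)$, with $s(\bar x)=0$, is the gauge of $\cC$ about $\bar x$. The next lemma collects the standard facts that we need.

\begin{lemma}\label{lem:gauge}
\begin{enumerate}[(a)]
\item If $v:\partial\cC\to\RR^n$ is Lipschitz, so is the map $x\mapsto s\,v(y)$, extended by zero at $\bar x$.
\item Let $P$ and $Q\ge0$ be continuous on $[0,1]\times\partial\cC$, with $P<0$ wherever $Q=0$. Then $\max(P-kQ)<0$ for all large $k$.
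\item Let $\hat f$ be locally Lipschitz near $\cC$, with $\hat f(\bar x)=0$ and $\nu(y)^\top\hat f(x)\le-\eta s$ on $\cC\setminus\{\bar x\}$ for some $\eta>0$. Then $\cC$ is forward invariant for $\dot x=\hat f(x)$, and solutions in $\cC$ satisfy
\[
\|x(t)-\bar x\|\le\frac{b}{\dist(\bar x,\partial\cC)}\exp(-\eta t/b)\,\|x(0)-\bar x\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The gauge is sublinear in $x-\bar x$, hence Lipschitz. The claim follows from the identities
\[
sv(y)-s'v(y')=(s-s')v(y)+s'\big(v(y)-v(y')\big),\qquad s'(y-y')=x-x'+(s'-s)(y-\bar x).
\]

(b) On the compact set $\{P\ge0\}$ we have $Q>0$. Take any $k\ge0$ exceeding all values of $P/Q$ on this set.

(c) By the implicit function theorem and homogeneity, $s$ is $C^1$ away from $\bar x$, with $\nabla s(x)=\nu(y)/\big(\nu(y)^\top(y-\bar x)\big)$. The denominator lies in $(0,b]$, so $\dot s\le-\eta s/b$ on $\cC\setminus\{\bar x\}$. Finally, $s\dist(\bar x,\partial\cC)\le\|x-\bar x\|\le bs$.
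\end{proof}

\section{Mismatch tolerances for Neural IDA-PBC}

We begin with a quantitative form of the practical stability result \cite[Proposition~4]{source}.

\begin{proposition}\label{prop:practical}
Under Standing assumption~\ref{as:main} the following hold.
\begin{enumerate}[(a)]
\item Each $\cC_\rho$ is compact and strictly convex, has $C^2$ boundary, and lies in the closed ball of radius $\rho$ about $x^\star$. On $\partial\cC_\rho$ the outer normal is $\nu=e/\|e\|$, and
\begin{equation}\label{eq:margin}
\|e\|\ge\lambda\rho,\qquad \nu^\top f_c\le\delta_0-r\|e\|\le\delta_0-a\rho .
\end{equation}
\item The set $\cH_\varepsilon$, and every $\cC_\rho$ with $\rho>\delta_0/a$, is forward invariant for \eqref{eq:cl} and is reached in finite time from every point of $\cX$.
\item System \eqref{eq:cl} has an equilibrium. Every equilibrium $\bar x\in\cX$ is assignable, is interior to $\cH_\varepsilon$, and satisfies
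\[
\|e(\bar x)\|\le\delta_0/r,\qquad H_d(\bar x)\le\tfrac\lambda2(\delta_0/a)^2,\qquad\|\bar x-x^\star\|\le\delta_0/a .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By skew-symmetry of $J_d$,
\begin{equation}\label{eq:power}
e^\top f_c\le\|e\|\,(\delta_0-r\|e\|)\quad\text{on }\cH_\varepsilon .
\end{equation}
Strict convexity follows from (iii), and the rest of (a) from \eqref{eq:PL} and \eqref{eq:power}.

For (b), condition (iv), \eqref{eq:PL} and \eqref{eq:power} show that $\dot H_d<0$ outside the interior of the set in question. By compactness, $\dot H_d$ is bounded away from zero between that set and any higher level of $H_d$.

For (c), Brouwer's theorem gives a fixed point $\bar x$ of $x\mapsto\proj_{\cH_\varepsilon}(x+f_c(x))$. Then $f_c(\bar x)$ lies in the normal cone of $\cH_\varepsilon$ at $\bar x$. At a boundary point it would be a nonnegative multiple of $e(\bar x)$, contrary to (iv). Hence $\bar x$ is interior and $f_c(\bar x)=0$. Any equilibrium is interior to $\cH_\varepsilon$ by (iv), and is assignable because $\phi=\Pi f_c$. The three bounds follow from \eqref{eq:power} and \eqref{eq:PL}.
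\end{proof}

\subsection{The unchanged controller}

Let $\delta_1$ and $L$ be Lipschitz constants of $\xi$ and $F$, respectively, on $\cH_\varepsilon$.

\begin{theorem}\label{thm:explicit}
Let Standing assumption~\ref{as:main} hold, and suppose that
\begin{equation}\label{eq:cond1}
\sigma:=a-\delta_1-L\delta_0/r>0 .
\end{equation}
Then \eqref{eq:cl} has exactly one equilibrium $\bar x$ in $\cX$. It satisfies $\|\bar x-x^\star\|\le\delta_0/a$ and is exponentially stable on $\cX$. Solutions starting in $\cH_\varepsilon$ obey
\[
S(x(t),\bar x)\le\exp(-2\sigma t)\,S(x(0),\bar x).
\]
If $x^\star$ is assignable, then $\bar x=x^\star$ and the term $L\delta_0/r$ may be omitted from \eqref{eq:cond1}.
\end{theorem}

\begin{proof}
Take an equilibrium $\bar x$ from Proposition~\ref{prop:practical}(c), and put $\Delta:=e(x)-e(\bar x)$. Subtracting $f_c(\bar x)=0$ gives
\[
f_c(x)=F(x)\Delta+\big(F(x)-F(\bar x)\big)e(\bar x)+\xi(x)-\xi(\bar x).
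\]
The gradient of $S(\cdot,\bar x)$ is $\Delta$. Moreover $\|e(\bar x)\|\le\delta_0/r$, and \eqref{eq:bregman} gives $\lambda\|x-\bar x\|\le\|\Delta\|$. Hence, on $\cH_\varepsilon$,
\[
\dot S\le-r\|\Delta\|^2+(L\delta_0/r+\delta_1)\|\Delta\|\,\|x-\bar x\|\le-\frac\sigma\lambda\|\Delta\|^2\le-2\sigma S .
\]
On $\cH_\varepsilon$, the function $S(\cdot,\bar x)$ lies between two positive multiples of $\|x-\bar x\|^2$. With Proposition~\ref{prop:practical}(b), this proves exponential stability on $\cX$, and hence uniqueness. If $x^\star$ is assignable, then $f_c(x^\star)=\phi(x^\star)=0$. We may then take $\bar x=x^\star$, for which $e(\bar x)=0$.
\end{proof}

The assignable case is essentially the situation of \cite{becherif}. In general, Theorem~\ref{thm:explicit} supplies the constant missing from Theorem~\ref{thm:source}. If $N$ is bounded by $n_0$ and is $n_1$-Lipschitz on $\cH_\varepsilon$, the hypotheses of Theorem~\ref{thm:source} give $\delta_0\le n_0\bar\mu^\star$ and allow $\delta_1=(n_0+n_1)\bar\mu^\star$. So any
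\[
\bar\mu^\star<\frac{r\lambda}{n_0+n_1+n_0L/r}
\]
is admissible. For a constant $g^\perp$ with orthonormal rows, the bound is $r^2\lambda/(r+L)$.

Condition \eqref{eq:cond1} cannot be weakened in the range $\delta_0<a\bar\rho$, even if only a locally stable equilibrium is wanted.

\begin{proposition}\label{prop:sharp1}
Let $r,\lambda,\varepsilon>0$, $L,d_1\ge0$ and $0<d_0<a\bar\rho$ satisfy $d_1+Ld_0/r\ge a$. There are a smooth plant \eqref{eq:plant} with constant $g$ and a design satisfying Standing assumption~\ref{as:main}, with constants $\delta_0=d_0$, $\delta_1=d_1$ and $L$, such that \eqref{eq:cl} has no locally exponentially stable equilibrium. If $d_1+Ld_0/r>a$, it has no locally asymptotically stable equilibrium.
\end{proposition}

\begin{proof}
Let $x=(v,z,w)\in\RR^2\times\RR\times\RR=\cX$, $x^\star=0$, $H_d=\frac\lambda2\|x\|^2$ and $R_d=rI$. Put
\[
J_d=L\begin{pmatrix}0&v&0\\-v^\top&0&0\\0&0&0\end{pmatrix},\qquad
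\xi=\frac{d_0}{\Gamma}\begin{pmatrix}d_1v\\d_0\\0\end{pmatrix},\qquad \Gamma:=\sqrt{d_0^2+d_1^2\|v\|^2}.
\]
The plant $f=f_d+\xi$, $g=(0,0,0,1)^\top$ has mismatch $\xi$, and $F$ is $L$-Lipschitz. The vector $\xi$ is the projection of $(d_1v,d_0,0)$ onto the ball of radius $d_0$, so it has norm $d_0$ and is $d_1$-Lipschitz. Condition (iv) holds because $e^\top f_c\le\lambda\|x\|(d_0-a\|x\|)$.

The closed loop is
\[
\dot v=\big(-a+\lambda Lz+d_0d_1/\Gamma\big)v,\qquad \dot z=-az-\lambda L\|v\|^2+d_0^2/\Gamma,\qquad\dot w=-aw .
\]
It commutes with rotations of $v$. An equilibrium with $v\ne0$ therefore lies on a circle of equilibria and is not asymptotically stable. The only equilibrium with $v=0$ has $z=d_0/a$ and $w=0$. Its Jacobian has the eigenvalue $d_1+Ld_0/r-a$, which proves both claims.
\end{proof}

\begin{remark}
Restricting to port-Hamiltonian plants does not help. Take for $\cX$ an open ball about $0$ of radius larger than $\bar\rho$, and replace the last component of $f$ by $1$. This leaves \eqref{eq:cl} unchanged. For large $c$, the energy $H=\frac12\|x-cg\|^2$ satisfies $\nabla H^\top f<0$ on $\cX$. There $f=(J-R)\nabla H$, with $J=(f\nabla H^\top-\nabla Hf^\top)/\|\nabla H\|^2$ and $R=-(\nabla H^\top f)I/\|\nabla H\|^2\succ0$.
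\end{remark}

The next example shows that reducing $\delta_0$ alone need not stabilize \eqref{eq:cl}, even on a fixed linear plant.

\begin{proposition}\label{prop:osc}
Consider the oscillator $\dot q=p$, $\dot p=-q+u$, and let $\varepsilon>0$. There are designs satisfying Standing assumption~\ref{as:main} with $r=1$, $\lambda=1/3$, $L=0$ and arbitrarily small $\delta_0$, for which the only equilibrium of \eqref{eq:cl} is unstable.
\end{proposition}

\begin{proof}
Take $\cX=\RR^2$, $x^\star=0$, $J_d=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, $R_d=I$ and, for $\gamma>0$,
\[
H_d=\tfrac12(q+p)^2+\tfrac12p^2+4\gamma^2\log\cosh\frac{p-2q}{\gamma}.
\]
Then $\nabla^2H_d\succeq I/3$ everywhere, so \eqref{eq:PL} holds on $\RR^2$. With $T:=4\gamma\tanh((p-2q)/\gamma)$ we find $f_d=(p+3T,\,-2q-3p+T)$ and $\xi=(-3T,0)$. Thus $\|\xi\|\le12\gamma$, and (iv) holds when $12\gamma<a\bar\rho$.

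The closed loop is $\dot q=p$, $\dot p=-2q-3p+T$. At an equilibrium, $p=0$ and $2q+4\gamma\tanh(2q/\gamma)=0$, so $q=0$. The Jacobian at the origin has trace $1$ and determinant $10$.
\end{proof}

\subsection{Removing the Jacobian condition}

In view of Proposition~\ref{prop:osc}, we now modify the controller near the target. The analysis uses bounds on the plant alone, taken on the ball $\cB:=\{x:\|x-x^\star\|\le\bar\rho\}$, which contains $\cH_\varepsilon$. Since $f$ and $g$ are $C^1$, there are a modulus $\omega$ and constants $K,\ell\ge0$ such that, for all $x,x'\in\cB$,
\[
\|D\phi(x)-D\phi(x')\|\le\omega(\|x-x'\|),\qquad\|D\phi(x)\|\le K,\qquad\|\Pi(x)-\Pi(x')\|\le\ell\|x-x'\| .
\]
The case $\ell=0$ is that of constant input directions. For $b>0$ with $2\ell b<1$, set
\[
\Omega(b):=\int_0^b\omega(\tau)\dd\tau,\qquad\Psi(b):=\frac{\Omega(b)+4K\ell b^2}{1-4\ell^2b^2}.
\]
We define the \emph{tolerance}
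\begin{equation}\label{eq:tol}
\delta^\star:=\sup\{ab-\Psi(b):\ 0<b\le\bar\rho,\ 2\ell b<1\}.
\end{equation}
It is positive, because $\Psi(b)=o(b)$ as $b\to0$. When $\ell=0$ it reduces to
\begin{equation}\label{eq:tol0}
\delta^\star=\int_0^{\bar\rho}\big(a-\omega(\tau)\big)_+\dd\tau .
\end{equation}
If also $\omega(\tau)=M\tau$ and $M\bar\rho\ge a$, then $\delta^\star=(r\lambda)^2/(2M)$.

Let $\bar x$ be an assignable interior point of $\cC_\rho$, and use the coordinates \eqref{eq:polar} for $\cC=\cC_\rho$. For a gain $k\ge0$, the \emph{radial law} is
\begin{equation}\label{eq:radial}
\hat\beta(x):=\begin{cases}
g^\dagger(x)\big[s\,f_c(y)-k\,s(1-s)\,\nu(y)-f(x)\big],&x\in\cC_\rho,\\[2pt]
\beta(x),&x\in\cX\setminus\cC_\rho,
\end{cases}
\end{equation}
where the terms containing $s$ vanish at $\bar x$. Inside $\cC_\rho$, this law uses the learned vector field only through its values on $\partial\cC_\rho$. Its behavior at smaller scales is discarded.

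\begin{proposition}\label{prop:radial}
Let Standing assumption~\ref{as:main} hold, and let $\bar x$ be an assignable interior point of $\cC_\rho$. Suppose that $b\ge\rho+\|\bar x-x^\star\|$ satisfies $2\ell b<1$ and
\begin{equation}\label{eq:eta}
\eta:=a\rho-\delta_0-\Psi(b)>0 .
\end{equation}
Then $\hat\beta$ is locally Lipschitz and, for all large $k$, makes $\bar x$ exponentially stable on $\cX$. If $\ell=0$, every $k\ge0$ works, and the decay rate in $\cC_\rho$ is at least $\eta/b$.
\end{proposition}

\begin{proof}
\emph{Step 1: the closed loop.} By Lemma~\ref{lem:gauge}(a), $\hat\beta$ is Lipschitz on $\cC_\rho$. On $\partial\cC_\rho$ we have $s=1$ and $y=x$, so $\hat\beta=g^\dagger(f_c-f)=\beta$. Hence $\hat\beta$ is locally Lipschitz on $\cX$. By \eqref{eq:eta}, $\rho>\delta_0/a$. So every solution reaches $\cC_\rho$ in finite time, by Proposition~\ref{prop:practical}(b).

The set $\cC_\rho$ lies in the ball of radius $b$ about $\bar x$. On it the new vector field is
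\[
\hat f(x)=\phi(x)+s\,\big(I-\Pi(x)\big)\big[f_c(y)-k(1-s)\nu(y)\big],
\]
which vanishes at $\bar x$. Since $\phi(\bar x)=0$, we have $\phi(x)=s\,\Phi(s,y)$ with
\begin{equation}\label{eq:Phi}
\Phi(s,y):=\int_0^1D\phi\big(\bar x+\tau s(y-\bar x)\big)(y-\bar x)\dd\tau .
\end{equation}
The map $\Phi$ is continuous on $[0,1]\times\partial\cC_\rho$, and $\Phi(1,y)=\phi(y)$. Therefore
\begin{equation}\label{eq:Phibound}
\|\Phi(s,y)-\phi(y)\|\le\int_0^1\omega(\tau b)\,b\dd\tau=\Omega(b).
\end{equation}
Writing $\nu=\nu(y)$, we obtain $\nu^\top\hat f(x)=s(P-kQ)$, where
\[
P:=\nu^\top\big[\Phi(s,y)+(I-\Pi(x))f_c(y)\big],\qquad Q:=(1-s)\,\|(I-\Pi(x))\nu\|^2 .
\]
Both are continuous functions of $(s,y)\in[0,1]\times\partial\cC_\rho$.

\emph{Step 2: constant input directions.} If $\ell=0$, then $(I-\Pi(x))f_c(y)=f_c(y)-\phi(y)$. By \eqref{eq:margin} and \eqref{eq:Phibound},
\[
P=\nu^\top f_c(y)+\nu^\top\big(\Phi(s,y)-\phi(y)\big)\le\delta_0-a\rho+\Omega(b)=-\eta .
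\]
Lemma~\ref{lem:gauge}(c) completes the proof in this case.

\emph{Step 3: a comparison point.} For general $\ell$, by Lemma~\ref{lem:gauge}(b) and (c), it suffices to show that $P<0$ wherever $Q=0$. If $s=1$, then $P=\nu^\top f_c(y)<0$ by \eqref{eq:margin}. Otherwise $\Pi(x)\nu=\nu$, so
\begin{equation}\label{eq:P}
P=\nu^\top\Phi(s,y)\le\nu^\top\phi(y)+\Omega(b).
\end{equation}
The direction $\nu$ is unactuated at $x$ but perhaps not at $y$, so \eqref{eq:margin} does not bound $\nu^\top\phi(y)$ directly. We look for a boundary point near $y$ whose own normal is unactuated.

Put $\theta:=2\ell b<1$. For every $p\in\cC_\rho$ we have $\|p-x\|\le2b$. Since $\Pi(p)$ is an orthogonal projector,
\[
\|\nu-\Pi(p)\nu\|=\|(\Pi(x)-\Pi(p))\nu\|\le\theta,\qquad\|\Pi(p)\nu\|^2\ge1-\theta^2>0 .
\]
By strict convexity, the functional $q\mapsto(\Pi(p)\nu)^\top q$ has a unique maximizer over $\cC_\rho$. By uniqueness and compactness, the maximizer depends continuously on $p$. Brouwer's theorem gives a point $p$ that is its own maximizer. Thus $p\in\partial\cC_\rho$ and
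\[
\Pi(p)\nu=c\,\nu(p),\qquad\sqrt{1-\theta^2}\le c\le1 .
\]

\emph{Step 4: the estimate.} Let $h:=\|e(p)\|/\lambda$. By \eqref{eq:margin}, $h\ge\rho$ and
\begin{equation}\label{eq:atp}
\nu^\top\phi(p)=\nu^\top\Pi(p)f_c(p)=c\,\nu(p)^\top f_c(p)\le c\,(\delta_0-ah).
\end{equation}
Since $H_d(y)=H_d(p)$, the lower bound on $S(y,p)$ in \eqref{eq:bregman} reads $\nu(p)^\top(p-y)\ge\|p-y\|^2/(2h)$. Also $\nu^\top(p-y)\le0$ by convexity. Hence
\[
\frac{c}{2h}\|p-y\|^2\le\big(c\,\nu(p)-\nu\big)^\top(p-y)\le\theta\|p-y\|,
\]
and so $\|p-y\|\le2\theta h/c$. Combine this with \eqref{eq:P}, \eqref{eq:atp} and $\|\phi(y)-\phi(p)\|\le K\|y-p\|$. Using $c\ge c^2\ge1-\theta^2$, we get
\[
\frac Pc\le\delta_0-ah+\frac{2K\theta h+\Omega(b)}{1-\theta^2}.
\]
The right-hand side is affine in $h$ and nonnegative at $h=0$. At $h=\rho$ it is at most $-\eta$, because $\rho\le b$. It is therefore negative for every $h\ge\rho$, and $P<0$.
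\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider the $C^1$ plant \eqref{eq:plant} and any design satisfying Standing assumption~\ref{as:main}. Let $\delta^\star$ be given by \eqref{eq:tol}.
\begin{enumerate}[(a)]
\item If $x^\star$ is assignable and $\delta_0<\delta^\star$, put $\bar x=x^\star$.
\item If $x^\star$ is arbitrary and $\delta_0<\delta^\star/2$, let $\bar x$ be any equilibrium of \eqref{eq:cl}. One exists, and $\|\bar x-x^\star\|\le\delta_0/a$.
\end{enumerate}
In either case there are $\rho\in(0,\bar\rho]$ and $k\ge0$ such that the locally Lipschitz feedback \eqref{eq:radial} makes $\bar x$ exponentially stable on $\cX$. If $\ell=0$, one may take $k=0$.
\end{theorem}

\begin{proof}
In case (a), choose $b$ as in \eqref{eq:tol} with $ab-\Psi(b)>\delta_0$, and apply Proposition~\ref{prop:radial} with $\rho=b$.

In case (b), choose such a $b$ with $ab-\Psi(b)>2\delta_0$, and put $\rho:=b-\delta_0/a$. Then $\rho>\delta_0/a$. By Proposition~\ref{prop:practical}(c), $\bar x$ is an assignable interior point of $\cC_\rho$, and $b\ge\rho+\|\bar x-x^\star\|$. Finally $\eta=ab-\Psi(b)-2\delta_0>0$, so Proposition~\ref{prop:radial} applies.
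\end{proof}

Theorem~\ref{thm:main} places no bound on $\delta_1$ or $L$, and no upper bound on $J_d$, $R_d$ or $\nabla^2H_d$. The modification also shrinks with the mismatch. For small $\delta_0>0$, the choice $\rho=2\delta_0/a$, $b=3\delta_0/a$ satisfies \eqref{eq:eta}. The learned controller is then altered only within distance $2\delta_0/a$ of the target. The overshoot constant in Lemma~\ref{lem:gauge}(c) does depend on the design, as does the gain $k$ when $\ell>0$.

\begin{remark}
Let $\ell=0$ and $\omega(\tau)=M\tau$, and let $x^\star$ be assignable with $0<\delta_0<\delta^\star$. If $\rho=\sqrt{2\delta_0/M}$ is at most $\bar\rho$, Proposition~\ref{prop:radial} gives the rate $a-\sqrt{2M\delta_0}$. This is the rate of Theorem~\ref{thm:explicit} with $\delta_1$ replaced by $\sqrt{2M\delta_0}$, as in the Landau--Hadamard inequality $\|\psi'\|_\infty^2\le2\|\psi\|_\infty\|\psi''\|_\infty$ on the real line. Applying that inequality to $\xi$ would require bounds on third derivatives of $H_d$. Here only the curvature of the plant appears.
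\end{remark}

For $\ell=0$ and an assignable target, no other controller has a better worst-case tolerance. Nor can the supremum norm be replaced by an average.

\begin{proposition}\label{prop:sharp2}
Fix $r,\lambda,\varepsilon>0$ and a modulus $\omega$ that is positive on $(0,\infty)$. Let $\delta^\star$ be given by \eqref{eq:tol0}. Among planar port-Hamiltonian plants with constant $g$, modulus $\omega$ and an assignable target, and designs satisfying Standing assumption~\ref{as:main}, each of the following occurs.
\begin{enumerate}[(a)]
\item $\delta_0=\delta^\star$, and no controller makes any point locally exponentially stable.
\item $\delta_0$ is arbitrarily close to $\delta^\star$, and no controller makes any point locally asymptotically stable.
\item For a fixed plant as in (b) and any $1\le p<\infty$, the norm $\|\xi\|_{L^p(\cH_\varepsilon)}$ is arbitrarily small.
\end{enumerate}
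\end{proposition}

\begin{proof}
For $0\le z_0<\bar\rho$, consider the plant
\[
\dot z=\varphi(z):=-\int_0^z\min\big\{a,\ \omega\big((|\tau|-z_0)_+\big)\big\}\dd\tau,\qquad\dot w=u .
\]
It is port-Hamiltonian with $J=0$, $R=\operatorname{diag}(1,0)$ and the proper energy $w^2/2-\int_0^z\varphi$. Since $\omega$ is nondecreasing and subadditive, $\varphi'$ has modulus $\omega$.

Take $\cX=\RR^2$, $x^\star=0$, $J_d=0$, $R_d=rI$ and $H_d=\frac\lambda2(z^2+w^2)$. Then $\xi=(\chi(z),0)$, where $\chi(z):=\varphi(z)+az$ is odd and nondecreasing. Hence
\[
\delta_0=\chi(\bar\rho)=az_0+\int_0^{\bar\rho-z_0}\big(a-\omega(\tau)\big)_+\dd\tau\in[\delta^\star,\ \delta^\star+az_0].
\]
Moreover $e^\top f_c=\lambda(z\varphi(z)-aw^2)$ is negative unless $w=0$ and $|z|\le z_0$. So (iv) holds.

No input affects $z$. If $z_0=0$, the only zero of $\varphi$ is $0$ and $\varphi'(0)=0$, which proves (a). If $z_0>0$, the zeros of $\varphi$ fill $[-z_0,z_0]$ and none is isolated, which proves (b).

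For (c), keep $z_0>0$, $R_d$ and $H_d$. For $\gamma>0$, take
\[
J_d=\frac{\chi(z)\,w}{\lambda(w^2+\gamma^2)}\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\text{so that}\qquad\xi=\Big(\frac{\gamma^2\chi(z)}{w^2+\gamma^2},\,0\Big).
\]
Since $z\chi(z)\ge0$, this does not increase $e^\top\xi$, so (iv) still holds. As $\gamma\to0$, dominated convergence gives $\xi\to0$ in $L^p(\cH_\varepsilon)$.
\end{proof}

\subsection{Nonconvex energies}

The inequalities \eqref{eq:PL} are quadratic growth and the Polyak--{\L}ojasiewicz inequality. They involve no second derivative and allow nonconvex sublevel sets. In the following case they suffice, with the same tolerance.

\begin{theorem}\label{thm:nonconvex}
Let $\ell=0$ and $\omega(\tau)=M\tau$, and let $x^\star$ be assignable. Let Standing assumption~\ref{as:main} hold with (iii) replaced by \eqref{eq:PL}, and suppose that $\delta_0<\delta^\star$. Then, for some $\rho\in(0,\bar\rho]$, there is a Lipschitz feedback on the convex hull $\cK$ of $\cC_\rho$ that makes $\cK$ forward invariant and $x^\star$ exponentially stable on $\cK$. Applying $\beta$ until the state is in $\cK$, and this feedback afterwards, makes $x^\star$ exponentially stable on $\cX$.
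\end{theorem}

\begin{proof}
Assume $x^\star=0$, and choose $\rho\le\bar\rho$ with $\eta:=a\rho-\delta_0-M\rho^2/2>0$. Apart from strict convexity, parts (a) and (b) of Proposition~\ref{prop:practical} used (iii) only through \eqref{eq:PL}. So \eqref{eq:margin} holds, $\cK\subseteq\cB$, and every solution of \eqref{eq:cl} reaches $\cK$ in finite time.

Being a compact domain with $C^2$ boundary, $\cC_\rho$ is a union of closed balls of one radius $\kappa>0$. Hence $\cK=\{x:\dist(x,\cK_0)\le\kappa\}$ for some compact convex set $\cK_0$. Its boundary is therefore $C^1$, with the Lipschitz normal $\nu(y)=(y-\proj_{\cK_0}y)/\kappa$.

Use the coordinates \eqref{eq:polar} for $\cC=\cK$ and $\bar x=0$, and set
\[
u=-g^\dagger(x)\big[f(x)+k\,s\,\nu(y)\big].
\]
This feedback is locally Lipschitz by Lemma~\ref{lem:gauge}(a), and its closed loop vanishes at $0$. On $\cK$ it gives $\nu^\top\dot x=s(P-kQ)$, where now $P:=\nu^\top\Phi(s,y)$ with $\Phi$ as in \eqref{eq:Phi}, and $Q:=\|(I-\Pi)\nu\|^2$. By Lemma~\ref{lem:gauge}, it remains to show that $P<0$ whenever $\Pi\nu=\nu$.

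Write $y=\sum_i\alpha_iy_i$ with $y_i\in\cC_\rho$, $\alpha_i>0$ and $\sum_i\alpha_i=1$. Each $y_i$ maximizes $q\mapsto\nu^\top q$ over $\cC_\rho$, so it lies on $\partial\cC_\rho$ and has outer normal $\nu$. By \eqref{eq:margin} and $\Pi\nu=\nu$,
\[
\nu^\top\phi(y_i)=\nu^\top f_c(y_i)\le\delta_0-a\rho .
\]
The point $x=sy$ is the barycenter of $0$, with weight $1-s$, and of the $y_i$, with weights $s\alpha_i$. Expand $\phi$ about $x$ at these points and average. The linear terms cancel, and $\phi(0)=0$, so
\[
\Big\|\phi(x)-s\sum_i\alpha_i\phi(y_i)\Big\|\le\frac M2\Big(s\sum_i\alpha_i\|y_i\|^2-\|x\|^2\Big)\le\frac{sM\rho^2}{2}.
\]
Dividing by $s$ gives $P\le-\eta$ for $s>0$, and by continuity also for $s=0$.
\end{proof}

\section{Consequences for the network design}

\subsection{Architectures}

The constants $r$ and $\lambda$ can be fixed for all weights by known parametrizations.

\smallskip\noindent\textbf{Interconnection and damping.} With smooth matrix-valued networks $U$ and $V$, take $J_d=U-U^\top$ and $R_d=rI+VV^\top$.

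\smallskip\noindent\textbf{Energy.} With a $C^2$ input-convex network $E$ \cite{amos}, take, in the manner of \cite{manek,roth},
\[
H_d(x)=E(x)-E(x^\star)-\nabla E(x^\star)^\top(x-x^\star)+\tfrac\lambda2\|x-x^\star\|^2 .
\]
Let $\cX$ be $\RR^n$ or a set $\{H_d<c\}$ with $c>\varepsilon$. Conditions (i)--(iii) then hold for all weights, so $\delta^\star$ is known before training.

\subsection{Training objective and implementation}

\noindent\textbf{Stopping criterion.} With this architecture, $\|e\|\ge\lambda\bar\rho$ wherever $H_d\ge\varepsilon$, and $\delta^\star\le a\bar\rho$. The single inequality
\[
\sup_{x\in\cX}\|\xi(x)\|<\delta^\star
\]
therefore implies (iv), and with it all hypotheses of Theorem~\ref{thm:main}(a) for an assignable target. For other targets, use $\delta^\star/2$. The Jacobian residual in the loss of \cite{source} is not needed for this guarantee. The supremum must actually be verified, however: by Proposition~\ref{prop:sharp2}(c), a small mean residual cannot replace it.

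\smallskip\noindent\textbf{Evaluating the radial law.} For $x\in\cC_\rho\setminus\{\bar x\}$, the point $y$ is the unique solution of $H_d(y)=\lambda\rho^2/2$ on the ray from $\bar x$ through $x$. Evaluating \eqref{eq:radial} thus adds one scalar root-finding problem for a convex function.

\section{Benchmarks}

The following evaluations are analytical; we report no training experiments.

\smallskip\noindent\textbf{Oscillator.} In Proposition~\ref{prop:osc}, $\phi=(p,0)$ is linear and $\ell=0$, so $\Psi=0$. Take $k=0$ and $\rho=b=72\gamma\le\bar\rho$. Then $\eta\ge24\gamma-12\gamma$. The radial law makes the unstable origin exponentially stable on $\RR^2$, with rate at least $1/6$ in $\cC_\rho$.

\smallskip\noindent\textbf{Nonlinear mass-spring-damper.} In this benchmark of \cite{source} the target is assignable, and all nonlinear terms are actuated. Again $\phi=(p,0)$, so $\delta^\star=r\sqrt{2\lambda\varepsilon}$, whatever the $C^1$ spring and damping characteristics.

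\smallskip\noindent\textbf{Double pendulum and cartpole.} In the other two benchmarks of \cite{source}, $g$ is constant, $\phi$ is smooth, and the upright rest position is assignable. Under Standing assumption~\ref{as:main}, Theorem~\ref{thm:explicit} shows that a steady-state offset can occur only if $\delta_1\ge a$. Theorem~\ref{thm:main}(a) removes it whenever $\delta_0<\delta^\star$.

\smallskip\noindent\textbf{Feasibility.} The conditions can be met near any assignable target $x^\star=0$ if $g$ is constant and $(Df(0),g)$ is stabilizable. Choose a Hurwitz matrix $A=Df(0)+gK_0$, solve $AW+WA^\top=-2I$, and take $F=AW$, $H_d=\frac12x^\top W^{-1}x$ and $\cX=\{H_d<2\varepsilon\}$. Then $\xi(x)=\phi(x)-D\phi(0)x$. As $\varepsilon\to0$, condition (iv) eventually holds, $\delta_1\to0$ and $\delta_0=o(\bar\rho)$, while $\delta^\star/(a\bar\rho)\to1$.

\section{Conclusions}

Under the structural and dissipation hypotheses of \cite{source}, the unchanged Neural IDA-PBC law stabilizes when $\delta_1+L\delta_0/r<r\lambda$, and this condition is optimal in the range $\delta_0<a\bar\rho$. After a radial modification, a bound on the mismatch alone suffices, with a tolerance that can be fixed before training.

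We proved that this tolerance is optimal only for constant input directions and an assignable target. We do not know whether the factor $1/2$ for other targets can be removed, or what the best tolerance is when the input directions vary. All results assume an exact plant model and unconstrained inputs.

\end{document}
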